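\documentclass[letterpaper,11pt]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\overset{d}{\to}}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[Exact elimination of nonadditive heterogeneity]{Panel GMM with Nonadditive Unobserved Heterogeneity: Exact Elimination in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when the incidental parameter problem can be removed exactly, with a fixed number of periods, from panel models defined by moment conditions. Each individual draws observations independently from its own distribution, which is restricted only by those conditions. We show that all the moment restrictions free of the individual effects, over all panel lengths, are generated by finitely many polynomial identities. In instrumental variable models such identities exist if and only if the number of instruments exceeds the algebraic dimension of the heterogeneity. With one excess instrument the only identity is a Chow form, and its degree is the minimal number of periods. When there is no identity, no finite panel length guarantees identification of the common parameter. For overidentified models that are polynomial in the effects, including linear models with random coefficients on endogenous regressors, we give an estimator that has no asymptotic bias when $T$ is fixed or grows at any rate. Under a generic rank condition, it matches the efficiency of fixed effects GMM as $T$ grows, however slowly.
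\end{abstract}

\maketitle

\section{Introduction}

This paper asks when individual effects can be eliminated exactly from a panel model defined by moment conditions. The model is that of Fern\'andez-Val and Lee (2013) (FL hereafter). The data of individual $i$ satisfy $E_i[g(z_{it};\theta_0,\alpha_i)]=0$, where $\theta_0$ is common, $\alpha_i$ can enter in any way, and the distribution of the data is otherwise free to vary with $i$. A leading case is a demand equation with endogenous price in which every market has its own price coefficient and its own first stage.

Estimating $\alpha_i$ from each time series gives the estimator of $\theta_0$ a bias of order $1/T$ (Neyman and Scott, 1948). FL remove the leading term of this bias and obtain valid inference when the number of individuals $n$ is proportional to $T$. Bonhomme, Jochmans, Newey and Weidner (2026) reduce the bias to any given power of $1/T$ when the observations are independent within individuals. Neither theory gives consistency with $T$ fixed.

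We show that overidentification, which complicates bias correction, can make an exact solution possible. If there are more equations than effects, eliminating $\alpha_i$ leaves a relation among the population moments of individual $i$. If that relation is polynomial, each of its terms can be estimated without bias by assigning its factors to different periods. Our main theorem says that, under independence within individuals, \emph{every} way of eliminating the effects is of this kind. Moreover, finitely many relations account for all panel lengths at once. The theorem needs no smoothness of $g$ and no restriction on the dimension of $\alpha_i$.

A first consequence is an order condition for short panels. In instrumental variable models, exact elimination is possible if and only if the number of instruments exceeds an \emph{algebraic dimension} $\delta$ of the heterogeneity. This number is at most the number of effects in polynomial models, but it can be larger, and even infinite, in other smooth models. We find the exact number of periods required when there is one excess instrument and when there are many. A second consequence is that the relations describe the identified set locally, so that identification can fail at every $T$ when there are none. A third is an estimator for polynomial models that needs no bias correction and no condition on $n/T$, and that reaches the asymptotic variance of FL as $T$ grows. We also construct exact moment restrictions under two forms of individual specific serial dependence.

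For likelihood models, Bonhomme (2012) characterized the moment restrictions free of the effects, and Chamberlain (2010) showed that they are exceptional in binary choice. Dobronyi, Gu and Kim (2021) exploited polynomial structure in dynamic logit models. These methods use the density of the outcomes given the effects, which we leave unspecified. Chesher, Rosen and Zhang (2026) project the effects out of structural equations to characterize identified sets.

For moment models, differencing transformations are known for random coefficients on strictly exogenous regressors and for multiplicative effects (Chamberlain, 1992; Wooldridge, 1997; Arellano and Bonhomme, 2012; Graham and Powell, 2012). Laage (2024) and Li (2026) allow time varying endogeneity by modelling a control variable. The closest method to ours is that of Bonhomme et al.\ (2026), who use independent periods to estimate polynomial \emph{approximations}. We characterize the polynomial identities that hold exactly.

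Several tools are borrowed. Unbiased estimation of polynomials in means goes back to Halmos (1946) and Hoeffding (1948), and Sturma, Drton and Leung (2024) use it to test polynomial constraints in one large sample. Our criterion drops own-observation terms, as jackknife IV does (Angrist, Imbens and Krueger, 1999). Lemmas \ref{l2} and \ref{l3} are related to finiteness results for forms of bounded degree by Ananyan and Hochster (2020), Kazhdan and Polishchuk (2021) and Karam (2023). We need all degrees simultaneously and give a direct proof.

Section \ref{s2} presents two examples and Section \ref{s3} the model. Section \ref{s4} contains the results on elimination and identification, Section \ref{s5} those on estimation, and Section \ref{s6} those on serial dependence. Section \ref{s7} concludes. All proofs are in the appendices.

\section{Motivating examples}\label{s2}

Both examples have two individual effects and three instruments, so they look alike in long panels. They behave very differently in short ones. We write $E_i$ for the expectation under the distribution of individual $i$ and $\bar E$ for the expectation across individuals. Observations are i.i.d.\ over $t$ within each individual.

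\subsection{Random coefficient on an endogenous regressor}\label{s21}
Let
\begin{equation}\label{lin}
y_{it}=\alpha_{0i}+\alpha_{1i}x_{1it}+\theta_0x_{2it}+\epsilon_{it},\qquad E_i[w_{it}\epsilon_{it}]=0,
\end{equation}
where $w_{it}\in\R^3$ includes a constant. Both regressors can be endogenous, and their relation to the instruments is arbitrary and individual specific.

Put $v_{it}(\theta)=(y_{it}-\theta x_{2it},1,x_{1it})'$. The matrix $E_i[w_{it}v_{it}(\theta_0)']$ annihilates $(1,-\alpha_{0i},-\alpha_{1i})'$, so it is singular. Expanding both determinants and using independence over $t$ gives
\[
E_i\{\det[w_{i1},w_{i2},w_{i3}]\,\det[v_{i1}(\theta),v_{i2}(\theta),v_{i3}(\theta)]\}=6\det E_i[w_{it}v_{it}(\theta)'],
\]
which is zero at $\theta_0$. With three periods stacked in rows, this suggests
\[
\hat\theta=\frac{\sum_{i=1}^n\det(w_i)\det[y_i,1,x_{1i}]}{\sum_{i=1}^n\det(w_i)\det[x_{2i},1,x_{1i}]}.
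\]
This estimator is $\sqrt n$-consistent with $T=3$ if the summands have finite variance and those in the denominator have nonzero mean. It never divides by an individual first stage.

\subsection{Exponential model with a random slope}\label{s22}
Now let
\begin{equation}\label{expo}
y_{it}=\exp(\alpha_{0i}+\alpha_{1i}x_{1it}+\theta_0x_{2it})+\epsilon_{it},\qquad E_i[w_{it}\epsilon_{it}]=0.
\end{equation}
Suppose first that $x_{1it}\in\{0,1,\dots,p\}$. Define
\[
a_j=E_i[w_{jit}y_{it}],\qquad f_j(u)=\sum_{l=0}^pu^lE_i[w_{jit}e^{\theta_0x_{2it}}1\{x_{1it}=l\}].
\]
The moment conditions are $a_j=e^{\alpha_{0i}}f_j(e^{\alpha_{1i}})$ for $j=1,2,3$. Hence $a_1f_2-a_2f_1$ and $a_1f_3-a_3f_1$ have a common root. Their resultant, divided by $a_1^p$, is a polynomial of degree $3p$ in the means that equals zero, so $3p$ periods eliminate both effects.

Theorem \ref{t2} shows that nothing works with fewer periods. It also shows that, if $x_{1it}$ is continuous, nothing works with any finite numbers of periods and instruments.

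\section{The Model}\label{s3}

Let $g(z;\theta,\alpha)$ be a $d_g$-vector of functions, where $\theta\in\Theta\subset\R^{d_\theta}$ and $\alpha$ ranges over a nonempty set $\cA$. Let $\cD$ be a convex set of distributions of $z$ under which every $g(\cdot;\theta,\alpha)$ is integrable. This set encodes maintained assumptions, such as bounded support or existence of a density. The distributions compatible with $\theta$ are
\[
\cP_\theta=\{P\in\cD: E_P[g(z;\theta,\alpha)]=0\text{ for some }\alpha\in\cA\}.
\]

\begin{condition}[Sampling]\label{c1}
(i) $(P_i,z_{i1},\dots,z_{iT})$ is i.i.d.\ across $i$, and the law of $P_i$ does not depend on $(n,T)$; (ii) given $P_i$, the $z_{it}$ are i.i.d.\ with distribution $P_i$; and (iii) $P_i\in\cP_{\theta_0}$.
\end{condition}

\begin{condition}[Nondegeneracy]\label{c2}
For every $(\theta,\alpha)$, zero is an interior point of $\{E_P[g(z;\theta,\alpha)]:P\in\cD\}\subset\R^{d_g}$.
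\end{condition}

We call $P_i$ the type of individual $i$ and its law the population. Condition \ref{c1}(ii) is stronger than the mixing condition of FL, and is the one used by Bonhomme et al.\ (2026). Condition \ref{c2} excludes redundant moments and moments that act as support restrictions.

A \emph{kernel} of order $T$ is a function $h(z_1,\dots,z_T)$ that is integrable under the product measure $P^T$ for every $P\in\cD$. Kernels of order zero are constants. Two kernels are \emph{equivalent} if they have the same mean under every such $P^T$, and a kernel equivalent to zero is \emph{trivial}. For example, $f(z_1)-f(z_2)$ is trivial. A kernel is \emph{exact} at $\theta$ if
\[
\int h\,dP^T=0\quad\text{for every }P\in\cP_\theta .
\]
Exact kernels are the moment functions that remain valid whatever the population is.

Polynomials provide a supply of kernels. Let $b(z)$ be an $N$-vector of integrable functions. Let $R$ be a homogeneous polynomial of degree $k$ on $\R^N$, and $\tilde R$ the symmetric $k$-linear form with $\tilde R(m,\dots,m)=R(m)$. The \emph{kernel of $R$} is
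\begin{equation}\label{pol}
r(z_1,\dots,z_k)=\tilde R(b(z_1),\dots,b(z_k)),\qquad\text{so that}\quad\int r\,dP^k=R(E_P[b(z)]).
\end{equation}

\section{Elimination and Identification Theory}\label{s4}

The first result describes all the exact kernels of all orders.

\begin{theorem}[Finite basis for exact kernels]\label{t1}
Suppose that Condition \ref{c2} holds and fix $\theta$. There exist a finite vector $b$ of linear combinations of the functions $g_j(\cdot;\theta,\alpha)$, and $K\ge0$ homogeneous polynomials with nontrivial kernels $r_1,\dots,r_K$ of orders $k_1,\dots,k_K\ge1$, with the following property. For every $T$, a kernel of order $T$ is exact at $\theta$ if and only if it is equivalent to
\begin{equation}\label{rep}
\sum_{j:\,k_j\le T}r_j(z_1,\dots,z_{k_j})\,a_j(z_{k_j+1},\dots,z_T)
\end{equation}
for some kernels $a_j$. Neither $b$ nor the polynomials depend on $T$.
\end{theorem}

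We call $r_1,\dots,r_K$ the \emph{basic restrictions}. Periods beyond $\max_jk_j$ supply new instruments $a_j$ but no new restrictions. If $K=0$, every exact kernel is trivial. The substance of the theorem is the finiteness. The functions $g_j(\cdot;\theta,\alpha)$ may span an infinite dimensional space and the kernels are arbitrary, so Hilbert's basis theorem does not apply directly.

The basic restrictions can be computed when $g(z;\theta,\alpha)=A(\alpha)b(z;\theta)$ and the means $E_P[b]$, $P\in\cD$, span $\R^N$. The proof shows that they are then the kernels of homogeneous generators of the ideal of polynomials vanishing on $\bigcup_\alpha\ker A(\alpha)$.

We next solve the elimination problem for instrumental variable models. Fix $\theta$.

\begin{condition}[Instrumental variables]\label{c3}
(i) $g(z;\theta,\alpha)=w\,\rho(z;\theta,\alpha)$, where $w=w(z)\in\R^{d_g}$ and $\rho$ is scalar; and (ii) if $v_1,\dots,v_{d_g}$ belong to $\cV:=\operatorname{span}\{\rho(\cdot;\theta,\alpha):\alpha\in\cA\}$ and $E_P[\sum_jw_jv_j]=0$ for all $P\in\cD$, then $v_1=\dots=v_{d_g}=0$.
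\end{condition}

Part (ii) holds if the instruments are not collinear and their joint distribution with the arguments of $\rho$ is unrestricted. It treats the regressors with random slopes as endogenous.

Let $d_\rho=\dim\cV$. If $d_\rho=\infty$, set $\delta=\infty$. Otherwise write $\rho(z;\theta,\alpha)=c(\alpha)'v(z)$ in a basis $v$ of $\cV$, and note that $c(\alpha)\ne0$ by Condition \ref{c2}. Let $Y$ be the smallest algebraic subset of complex projective space that contains the points $[c(\alpha)]$, and set $\delta=\dim Y$. We call $\delta$ the \emph{algebraic dimension} of the heterogeneity. If $\cA$ is open and connected in $\R^{d_\alpha}$ and $c$ is analytic, then $Y$ is irreducible. If $c$ is polynomial or rational, then also $\delta\le d_\alpha$.

\begin{theorem}[Order condition and minimal panel length]\label{t2}
Suppose that Conditions \ref{c2} and \ref{c3} hold. Let $T^*\le\infty$ be the smallest order of a nontrivial exact kernel.
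\begin{enumerate}
\item[(i)] $T^*<\infty$ if and only if $d_g>\delta$.
\item[(ii)] $T^*\ge d_\rho$, with equality if $d_g\ge d_\rho$.
\item[(iii)] If $Y$ is irreducible and $d_g=\delta+1$, there is a single basic restriction. It is the kernel of the Chow form of $Y$, evaluated at the rows of $E_P[wv']$, and
\[
T^*=(\delta+1)\deg Y .
\]
\end{enumerate}
\end{theorem}

The Chow form is the polynomial in $\delta+1$ hyperplanes that vanishes when they have a common point on $Y$. For linear models it is the determinant of Section \ref{s21}.

Table 1 applies the theorem. In the second and third rows, $Y$ is the cone over the rational normal curve of degree $p$. In the next two rows, $e^{\alpha_0}$, $e^{\alpha_0+\alpha_1}$ and $e^{\alpha_0+\sqrt2\alpha_1}$ are algebraically independent, so two effects use up three instruments.

\begin{table}[ht]
\centering
\textbf{Table 1: Periods needed for exact elimination}\\[4pt]
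\begin{tabular}{lccc}
\toprule
Model & $\delta$ & $d_g$ & $T^*$\\
\midrule
Linear, $d_\alpha$ random coefficients & $d_\alpha$ & $\ge d_\alpha+1$ & $d_\alpha+1$\\
Model (\ref{expo}), $x_1\in\{0,\dots,p\}$ & 2 & 3 & $3p$\\
 & 2 & $\ge p+2$ & $p+2$\\
Model (\ref{expo}), $x_1\in\{0,1,\sqrt2\}$ & 3 & 3 & $\infty$\\
 & 3 & $\ge4$ & 4\\
Model (\ref{expo}), $x_1$ with infinite support & $\infty$ & any & $\infty$\\
Quantile IV, $\rho=1\{y\le\alpha+\theta x\}-\tau$, $y$ continuous & $\infty$ & any & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

A mixture model also implies inequalities, which might seem able to identify $\theta_0$ where the equalities fail. The next result shows that they cannot do so in general.

\begin{condition}[Continuity]\label{c4}
(i) There are kernels $r_j(\cdot;\theta)$ of orders $k_j$, $j\le K$, that are exact at $\theta$ for every $\theta$ and are basic restrictions at $\theta_0$; and (ii) $E_P[g(z;\theta,\alpha)]$ and $R_j(P;\theta):=\int r_j(\cdot;\theta)\,dP^{k_j}$ are continuous at $\theta_0$, for all $P\in\cD$ and $\alpha\in\cA$.
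\end{condition}

The identified set $\Theta_T$ consists of the $\theta$ for which some population on $\cP_\theta$ generates the distribution of $(z_{i1},\dots,z_{iT})$. Let $\Theta_T^m$ be the set of $\theta$ such that
\begin{equation}\label{cmr}
E[r_j(z_{i1},\dots,z_{ik_j};\theta)\mid z_{i,k_j+1},\dots,z_{iT}]=0\quad\text{whenever }k_j\le T,
\end{equation}
where the expectation also integrates over types. Let
\[
\Theta^*=\{\theta:R_j(P_i;\theta)=0\text{ a.s. for all }j\}.
\]

\begin{theorem}[Identification]\label{t3}
Suppose that Conditions \ref{c1}, \ref{c2} and \ref{c4} hold.
\begin{enumerate}
\item[(i)] If the $r_j(\cdot;\theta)$ have finite second moments, then $\Theta_T\subset\Theta_T^m$, and $\Theta_T^m=\Theta^*$ for all $T\ge2\max_jk_j$.
\item[(ii)] Fix $T$, $\varepsilon\in(0,1)$ and a population with finitely many types. A fraction $\varepsilon$ of it can be replaced by finitely many types in $\cP_{\theta_0}$ so that, for the new population, $\Theta_T$ and $\Theta_T^m$ coincide near $\theta_0$. In particular, if $K=0$, then $\Theta_T$ contains a neighborhood of $\theta_0$ in $\Theta$.
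\end{enumerate}
\end{theorem}

Thus, if $\theta_0$ is interior and $d_g\le\delta$, no estimator is consistent for all populations at any fixed $T$. The bias corrections of the literature cannot then be improved to an exact one.

\section{Estimation without Bias Corrections}\label{s5}

Let $r(z_1,\dots,z_k;\theta)$ be a vector of exact kernels, brought to a common order $k$ and symmetrized. Put $R_i(\theta)=E_i[r(\cdot;\theta)]$, so that $R_i(\theta_0)=0$. We estimate a quadratic form in $R_i(\theta)$ without bias by computing its three factors from separate periods.

For $T\ge3k$, take three disjoint blocks of $\ell=\lfloor T/3\rfloor$ periods, indexed by $a$ modulo 3. Let $U_{ia}(\theta)$ be the average of $r$ over the $k$-subsets of block $a$. For $t$ in that block, let $\bar r_{it}(\theta)$ be the average over the subsets that contain $t$. Fix $c\in(0,1)$ and define
\[
\hat\Sigma_{ia}(\theta)=\frac{k^2}{\ell}\sum_{t\in a}\bar r_{it}(\theta)\bar r_{it}(\theta)',\qquad
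\hat W_{ia}(\theta)=\phi(\hat\Sigma_{ia}(\theta)),\qquad
\phi(x)=\frac1{\min\{\max(x,c),1/c\}},
\]
where $\phi$ acts on the eigenvalues. The criterion is
\[
\hat Q(\theta,\vartheta)=\frac1n\sum_{i=1}^nq_i(\theta,\vartheta),\qquad
q_i(\theta,\vartheta)=\frac16\sum_{a=1}^3U_{i,a+1}(\theta)'\,\hat W_{ia}(\vartheta)\,U_{i,a+2}(\theta).
\]
The one-step estimator $\tilde\theta$ minimizes the criterion with identity weights. The two-step estimator $\hat\theta$ minimizes $\hat Q(\cdot,\tilde\theta)$. No individual effect is estimated.

Define $D_i=\partial R_i(\theta_0)/\partial\theta'$, $\psi_i(z)=kE_i[r(z,z_{i2},\dots,z_{ik};\theta_0)]$ and $\Sigma_i=E_i[\psi_i(z_{it})\psi_i(z_{it})']$.

\begin{condition}[Regularity and identification]\label{c5}
(i) $\Theta$ is compact and convex, with $\theta_0$ in its interior; (ii) $r$ is three times continuously differentiable in $\theta$, and $r$ and these derivatives are bounded in norm by a function $M(z_1,\dots,z_k)$ with $E_i[M^4]\le C$ a.s.; and (iii) $\bar E|R_i(\theta)|^2>0$ for $\theta\ne\theta_0$, and $\bar E[D_i'D_i]$ is positive definite.
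\end{condition}

Part (iii) is a condition on the population. It allows the effects of some individuals to be weakly identified or not identified at all.

\begin{theorem}[Limit distribution for any panel length]\label{t4}
Suppose that Conditions \ref{c1} and \ref{c5} hold and $n\to\infty$. Let $T\ge3k$ be fixed or tend to infinity at any rate. Then
\[
\sqrt{nT}(\hat\theta-\theta_0)\ind N(0,V).
\]
The matrix $V$ is consistently estimated by $\hat\Gamma^{-1}\hat\Lambda\hat\Gamma^{-1}$, where $\hat\Gamma=\partial^2_\theta\hat Q$ and $\hat\Lambda=(T/n)\sum_i\partial_\theta q_i\,\partial_\theta q_i'$ are evaluated at $(\hat\theta,\tilde\theta)$. If $T\to\infty$, then $V=\Gamma^{-1}\Lambda\Gamma^{-1}$, with
\[
\Gamma=\bar E[D_i'\phi(\Sigma_i)D_i],\qquad\Lambda=\bar E[D_i'\phi(\Sigma_i)\Sigma_i\phi(\Sigma_i)D_i].
\]
\end{theorem}

To compare with FL, let $G_{\theta_i}$ and $G_{\alpha_i}$ be the derivatives of $E_i[g]$ and let $\Omega_i=E_i[gg']$, all at $(\theta_0,\alpha_i)$. Their bias corrected two-step estimator has asymptotic variance $J_s^{-1}$ when $n/T$ has a positive finite limit, where
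\[
J_s=\bar E[G_{\theta_i}'P_{\alpha_i}G_{\theta_i}],\qquad
P_{\alpha_i}=\Omega_i^{-1}-\Omega_i^{-1}G_{\alpha_i}(G_{\alpha_i}'\Omega_i^{-1}G_{\alpha_i})^{-1}G_{\alpha_i}'\Omega_i^{-1}.
\]

\begin{condition}[Polynomial heterogeneity]\label{c6}
(i) $\cA$ is open in $\R^{d_\alpha}$, $d_g>d_\alpha$, and $g=A(\alpha)b(z;\theta)$, where $A(\alpha)$ is a $d_g\times N$ polynomial matrix of rank $d_g$ on $\cA$; (ii) $m_i(\theta):=E_i[b(z_{it};\theta)]$ is differentiable at $\theta_0$; (iii) $r$ is the kernel of a vector $R$ of homogeneous generators of the ideal of polynomials vanishing on $\bigcup_\alpha\ker A(\alpha)$; and (iv) $G_{\alpha_i}$ has full column rank, and $\Omega_i$ and $J_s$ are finite and positive definite.
\end{condition}

The dependence on the data and on $\theta$ need not be polynomial. Let $X\subset\R^N$ be the zero set of $R$.

\begin{theorem}[Efficiency]\label{t5}
Suppose that Conditions \ref{c1}, \ref{c5} and \ref{c6} hold.
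\begin{enumerate}
\item[(i)] $X$ is irreducible, and the Jacobian $\nabla R$ has rank at least $d_g-d_\alpha$ outside a proper algebraic subset of $X$.
\item[(ii)] Suppose that $\nabla R(m_i(\theta_0))$ has rank at least $d_g-d_\alpha$ a.s., and that $T\to\infty$ at any rate. Then $V=J_s^{-1}$ if the nonzero eigenvalues of $\Sigma_i$ lie in $[c,1/c]$ a.s. Without this bound, $V\to J_s^{-1}$ as $c\to0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Example: Random coefficients on endogenous regressors.} Let $g=w(y-x_1'\alpha-x_2'\theta)$ with $d_g>d_\alpha$. The generators are the maximal minors of $E_i[w(y-x_2'\theta,\,x_1')]$, so $k=d_\alpha+1$. The rank condition in part (ii) holds whenever $E_i[wx_1']$ has full column rank. To see this, border an invertible $d_\alpha\times d_\alpha$ block by each remaining row, and differentiate the resulting minors with respect to the first entries of those rows. Since $R_i(\theta)=D_i(\theta-\theta_0)$, Condition \ref{c5}(iii) then follows from positive definiteness of $J_s$. The rank conditions used in long panels therefore identify $\theta_0$ with $2(d_\alpha+1)$ periods.

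These results concern $\theta_0$. The unweighted mean of a random slope need not be identified even when $\theta_0$ is known. In model (\ref{lin}), fix a distribution of the instruments in which $w_2$ has mean zero and positive variance. Let $y-\theta_0x_2=w_2$ plus noise. Let $x_1=w_2$ plus noise under $P^{(0)}$, and $x_1=2w_2$ plus noise under $P^{(1)}$, with all noise centered and independent of $w$. The type $(1-s)P^{(0)}+sP^{(1)}$ has slope $1/(1+s)$. The data reveal only the first $T$ moments of $s$, and these do not in general determine the mean of $1/(1+s)$.

\section{Serial Dependence}\label{s6}

The construction uses independence only to estimate a polynomial without bias. This is also possible in two settings with unknown, individual specific dynamics.

\begin{theorem}[Exact restrictions with dependent data]\label{t6}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\xi_{i0},\dots,\xi_{iT}$ be a Markov chain on $S\ge2$ states whose transition matrix $Q_i$ has positive entries. Let $P_i$ be the stationary distribution of $z_{it}=(\xi_{i,t-1},\xi_{it})$. If $R$ is a homogeneous polynomial of degree $k$ and $T\ge(k+1)S$, there is a function $h$ of the path with
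\[
E[h\mid Q_i,\xi_{i0}]=\lambda_k(Q_i)R(P_i),
\]
where $\lambda_k(Q_i)>0$ does not depend on $R$.
\item[(ii)] Let $v_{it}=\Pi_i'w_{it}+u_{it}$ with $w_{it}\in\R^d$. Conditional on $\Pi_i$ and $w_i=(w_{i1},\dots,w_{iT})$, let $u_{it}$ be strictly stationary with finite $k$th moments. Suppose that the matrix with rows $(w_{it}',\dots,w_{i,t+k}')$, $t\le T-k$, has full column rank. If $R$ is a polynomial of degree at most $k$, there is a function $h$ of the data with $E[h\mid\Pi_i,w_i]=R(\Pi_i)$.
\end{enumerate}
\end{theorem}

Part (i) covers rational expectations models on a finite state space, because a martingale difference has mean zero under $P_i$. It allows heterogeneous feedback and arbitrary initial conditions. Applied to the sum of squares of the basic restrictions, it gives a criterion whose expectation is nonnegative and vanishes exactly on $\Theta^*$.

Part (ii) needs no mixing condition. Take model (\ref{lin}) with a linear reduced form and the intercepts absorbed in $u_{it}$. The $2\times2$ matrix of reduced form slopes of $(y-\theta_0x_2,x_1)$ is singular. Here $d=k=2$, so eight periods give an exact restriction.

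\section{Conclusion}\label{s7}

Exact elimination of individual effects from moment conditions is an algebraic problem. Finitely many polynomial identities generate all the valid restrictions. In instrumental variable models they exist precisely when the instruments outnumber the algebraic dimension of the heterogeneity. In polynomial models they generically retain all the information about the common parameter that a long panel provides.

The necessity and efficiency results assume independence within individuals. Under serial dependence we have established existence only in the two settings of Section \ref{s6}, and general mixing processes are not covered. Two other questions remain open: the exact value of $T^*$ for general $Y$ when $\delta+1<d_g<d_\rho$, and the optimal instruments for fixed $T$.

\appendix

\section{Proofs of the Elimination Theorems}\label{aA}

Let $\cM$ be the linear span of $\cD$, a space of signed measures, and let $\cM^*$ be its algebraic dual. A \emph{form} of degree $T$ on $\cM$ is the restriction of a $T$-linear map to the diagonal. By convexity of $\cD$, a kernel $h$ of order $T$ is integrable under every product of $T$ elements of $\cD$. It therefore defines the form $H(\mu)=\int h\,d\mu^T$.

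For a subspace $L\subset\cM^*$, let $L^\perp\subset\cM$ be the common null space of its elements. Let $L_\alpha$ be the span of the functionals $\mu\mapsto\int g_j(\cdot;\theta,\alpha)\,d\mu$, so that $\dim L_\alpha\le d_g$. Subspaces are \emph{independent modulo} $B$ if the sum of their images in $\cM^*/B$ is direct.

\subsection{Some lemmas}

\begin{lemma}\label{l1}
A form that vanishes on $\cD$ vanishes on $\cM$. Under Condition \ref{c2}, a form that vanishes on $\cD\cap L_\alpha^\perp$ vanishes on $L_\alpha^\perp$.
\end{lemma}

\begin{proof}
Every $\mu\in\cM$ equals $c_1P_1-c_2P_2$ with $c_1,c_2\ge0$ and $P_1,P_2\in\cD$. Let $\mu\in L_\alpha^\perp$. By Condition \ref{c2} there are $\eta>0$ and $P_3\in\cD$ with $E_{P_3}[g]=-\eta E_{P_2}[g]$. Put $\nu=P_2+P_3/\eta\in L_\alpha^\perp$. For $s>c_2$, $\mu+s\nu$ is a positive multiple of an element of $\cD\cap L_\alpha^\perp$. The polynomial $s\mapsto H(\mu+s\nu)$ vanishes for these $s$, hence at $s=0$. The first claim follows in the same way with $\nu=P_2$.
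\end{proof}

\begin{lemma}\label{l2}
Let $B\subset\cM^*$ have dimension $N<\infty$, and let $L_1,\dots,L_p$ be finite dimensional and independent modulo $B$. Suppose that a form $H$ of degree $T$ vanishes on every $L_j^\perp$. Then it vanishes on $(L_j\cap B)^\perp$ for all but at most $T\binom{N+T}{T}$ indices $j$.
\end{lemma}

\begin{proof}
Write $L_j=(L_j\cap B)\oplus F_j$. The sum $B\oplus F_1\oplus\dots\oplus F_p$ is direct. Hence $\cM$ has linear coordinates $(x,y_1,\dots,y_p,u)$ that vary freely, where $x$ is a basis of $B$, $y_j$ is a basis of $F_j$, and $u$ lies in the common null space. For a subspace $X_j\subset\R^N$,
\[
(L_j\cap B)^\perp=\{x\in X_j\},\qquad L_j^\perp=\{x\in X_j,\ y_j=0\}.
\]

Expand $H=\sum_{|\kappa|\le T}x^\kappa f_\kappa(y,u)$, and let $\mathcal F$ be the span of the $f_\kappa$. Then $\dim\mathcal F\le\binom{N+T}{T}$. Regard the elements of $\mathcal F$ as polynomials in $y$ whose coefficients are functions of $u$, and fix a total order on the monomials in $y$. Elements with distinct leading monomials are linearly independent, so at most $\dim\mathcal F$ leading monomials occur.

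Suppose that $H$ does not vanish on $(L_j\cap B)^\perp$. Then $H(x,\cdot,\cdot)$ is a nonzero element of $\mathcal F$ for some $x\in X_j$. It vanishes when $y_j=0$, so its leading monomial contains a component of $y_j$. A monomial of degree at most $T$ has this property for at most $T$ indices $j$. The bound follows.
\end{proof}

\begin{lemma}\label{l3}
Let $L_1,L_2,\dots$ be subspaces of $\cM^*$ of bounded dimension, and put $B_l=L_1+\dots+L_l$. There exist $B=B_{l_0}$ and an infinite set $\cJ$ of indices with the following property. For every $T$ there is a finite $\cJ_T\subset\cJ$ such that any form of degree $T$ vanishing on $L_j^\perp$ for all $j\in\cJ_T$ vanishes on $(L_j\cap B)^\perp$ for all $j\in\cJ$.
\end{lemma}

\begin{proof}
The integers $\liminf_j\dim(L_j\cap B_l)$ are nondecreasing in $l$ and bounded. They are therefore constant for $l\ge l_0$. Put $B=B_{l_0}$. For each $l\ge l_0$, infinitely many $j$ then satisfy $L_j\cap B_l=L_j\cap B$. Choose $l_0<j_1<j_2<\cdots$ with $L_{j_{s+1}}\cap B_{j_s}\subset B$. These subspaces are independent modulo $B$.

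Let $x:\cM\to\R^N$ be given by a basis of $B$, and let $\sigma$ be a linear right inverse of $x$. Write $(L_j\cap B)^\perp=x^{-1}(X_j)$. The ideals of polynomials on $\R^N$ vanishing on $\bigcup_{s\ge s_0}X_{j_s}$ increase with $s_0$. By Hilbert's basis theorem they equal a fixed ideal $I$ from some $s_0$ on. Let $\cJ=\{j_s:s\ge s_0\}$.

Fix $T$. The polynomials of degree at most $T$ on $\R^N$ form a finite dimensional space. Hence every tail of $\cJ$ contains a finite block such that any of these polynomials that vanishes on the $X_j$ of the block belongs to $I$. Let $\cJ_T$ be the union of $T\binom{N+T}{T}+1$ disjoint blocks of this kind.

Let $H$ have degree $T$ and vanish on $L_j^\perp$ for $j\in\cJ_T$. By Lemma \ref{l2}, there is a block such that $H$ vanishes on $x^{-1}(X_j)$ for all $j$ in it. For each $u\in B^\perp$, the polynomial $m\mapsto H(\sigma m+u)$ then belongs to $I$. It therefore vanishes on $X_j$ for every $j\in\cJ$, as claimed.
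\end{proof}

\subsection{Proof of Theorem \ref{t1}}
Let $\mathcal I$ be the set of forms, of any degree, that vanish on every $L_\alpha^\perp$. By Lemma \ref{l1}, a kernel is exact if and only if its form belongs to $\mathcal I$.

\textbf{Part I: Reduction to finitely many means.} We claim that there is a finite sum $B$ of spaces $L_\alpha$ such that
\begin{equation}\label{core}
\text{every }H\in\mathcal I\text{ vanishes on }(L_\alpha\cap B)^\perp\text{ for every }\alpha.
\end{equation}
Otherwise, starting from $B_0=0$, choose recursively $L_j=L_{\alpha_j}$ and $H_j\in\mathcal I$ such that $H_j$ does not vanish on $(L_j\cap B_{j-1})^\perp$. Apply Lemma \ref{l3} and take $j\in\cJ$ with $j>l_0$. Then $H_j$ vanishes on $(L_j\cap B_{l_0})^\perp$, which contains $(L_j\cap B_{j-1})^\perp$. This is a contradiction.

\textbf{Part II: Representation.} Let $B$ be any finite dimensional space satisfying (\ref{core}) with a basis of the form $x(\mu)=\int b\,d\mu\in\R^N$. Write $(L_\alpha\cap B)^\perp=x^{-1}(X_\alpha)$. Let $I$ be the ideal of polynomials vanishing on all the subspaces $X_\alpha$. It is homogeneous and proper, so it has nonzero homogeneous generators $R_1,\dots,R_K$ of positive degrees, with $K=0$ if $I=0$. Their kernels are nontrivial because $x$ is onto. They are exact because $L_\alpha^\perp\subset x^{-1}(X_\alpha)$. Hence every kernel (\ref{rep}) is exact.

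Conversely, let $H\in\mathcal I$ have degree $T$. Let $\sigma m=\sum_lm_l\sigma_l$ be a right inverse of $x$, and put $\pi\mu=\mu-\sigma x(\mu)\in B^\perp$. Expand
\[
H(\sigma m+\pi\mu)=\sum_{|\kappa|\le T}m^\kappa A_\kappa(\mu),
\]
where $A_\kappa$ is a form of degree $T-|\kappa|$. By (\ref{core}), this polynomial in $m$ belongs to $I$ for each $\mu$, and so do its homogeneous parts. The degree $k$ part of $I$ has a basis consisting of monomials times generators. The coordinates of $\sum_{|\kappa|=k}m^\kappa A_\kappa(\mu)$ in this basis are fixed linear combinations of the $A_\kappa(\mu)$ with $|\kappa|=k$. Setting $m=x(\mu)$ gives
\begin{equation}\label{formrep}
H(\mu)=\sum_{j:\,k_j\le T}R_j(x(\mu))\,A^j(\mu),
\end{equation}
where $A^j$ is a form of degree $T-k_j$.

If $H$ comes from a kernel $h$, so does each $A_\kappa$. Indeed,
\[
\int f\,d(\pi\mu)=\int\Big(f-\sum_lb_l\int f\,d\sigma_l\Big)d\mu,
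\]
so by Fubini's theorem the kernel of $A_\kappa$ is obtained from $h$ by integrating some arguments against the $\sigma_l$, multiplying by components of $b$, and taking linear combinations. The same then holds for $A^j$, which proves (\ref{rep}). \qed

When $g=A(\alpha)b$ and the means of $b$ span $\R^N$, the span $B$ of $b$ contains every $L_\alpha$. Then (\ref{core}) is automatic and $X_\alpha=\ker A(\alpha)$. This justifies the remark after the theorem.

\subsection{Proof of Theorem \ref{t2}}
Let $T<d_\rho$, and choose $T+1$ linearly independent residuals $\rho(\cdot;\theta,\alpha_j)$. By Condition \ref{c3}(ii), the $L_{\alpha_j}$ are independent. Lemma \ref{l2} with $B=0$ allows at most $T$ exceptional indices, so every $H\in\mathcal I$ of degree $T$ vanishes on $\cM$. Thus $T^*\ge d_\rho$, which also settles the case $d_\rho=\infty$.

Let $d_\rho<\infty$. By Condition \ref{c3}(ii), $m=\int wv'\,d\mu$ ranges over all real $d_g\times d_\rho$ matrices. Part II above applies, with $I$ the ideal of $\bigcup_\alpha\{m:mc(\alpha)=0\}$. If $d_g\ge d_\rho$, a minor of order $d_\rho$ is a nonzero element of $I$. This completes (ii).

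Let $Z$ be the set of complex matrices $m$ such that $mc=0$ for some $[c]\in Y$. We claim that a real homogeneous polynomial $R$ belongs to $I$ if and only if it vanishes on $Z$. Sufficiency is clear. For necessity, note that $(u'c)m-mcu'$ annihilates $c$. Hence
\[
R\big((u'c)m-mcu'\big)=0
\]
for all real $m$ and $u$ and all $c=c(\alpha)$. The left side is a polynomial in $(m,u,c)$ that is homogeneous in $c$. The identity therefore extends to complex $m$ and $u$ and to all $[c]\in Y$. Taking $mc=0$ and $u'c=1$ gives $R(m)=0$.

If $d_g\le\delta$, any $d_g$ hyperplanes have a common point on $Y$, by the projective dimension theorem. Then $Z$ contains every matrix and $I=0$. If $d_g>\delta$, then $\dim Z\le\delta+d_g(d_\rho-1)<d_gd_\rho$. A nonzero polynomial then vanishes on $Z$, and its real and imaginary parts belong to $I$. This proves (i).

For (iii) we use the following classical result (Gelfand, Kapranov and Zelevinsky, 1994, Chapter 3, Section 2). If $Y$ is irreducible of dimension $\delta$ and $m$ has $\delta+1$ rows, then $Z$ is the zero set of an irreducible polynomial, the Chow form, which is homogeneous of degree $\deg Y$ in each row. Our $Y$ is invariant under conjugation, so the Chow form can be taken real. By the Nullstellensatz and the claim above, it generates $I$. \qed

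\section{Proof of the Identification Theorem}

\begin{lemma}\label{l4}
For every $T$ there is a finite $\cA_T\subset\cA$ such that any form of degree $T$ vanishing on $L_\alpha^\perp$ for all $\alpha\in\cA_T$ belongs to $\mathcal I$.
\end{lemma}

\begin{proof}
Otherwise there are $\alpha_1,\alpha_2,\dots$ and forms $H_j$ of degree $T$ such that $H_j$ vanishes on $L_{\alpha_l}^\perp$ for $l<j$ but not for $l=j$. Apply Lemma \ref{l3} and take $j\in\cJ$ larger than all the elements of $\cJ_T$. Then $H_j$ vanishes on $(L_{\alpha_j}\cap B)^\perp\supset L_{\alpha_j}^\perp$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\textbf{Part (i).} If $R_j(P_i;\theta)=0$ a.s., then (\ref{cmr}) holds by Condition \ref{c1}(ii). This applies to any population on $\cP_\theta$, so both $\Theta_T$ and $\Theta^*$ are contained in $\Theta_T^m$. If $T\ge2k_j$, use $r_j(z_{i,k_j+1},\dots,z_{i,2k_j};\theta)$ as an instrument in (\ref{cmr}). This gives $\bar E[R_j(P_i;\theta)^2]=0$.

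\textbf{Part (ii).} Define $L_\alpha$, $B$ and $\cA_T$ at $\theta_0$. Let the given population put mass $p_l$ on the type $\bar P_l$. Let $\cA_0$ consist of $\cA_T$ and one value of the effect for each $\bar P_l$, and put $B'=\sum_{\alpha\in\cA_0}L_\alpha$. Choose a polytope $\cD_0\subset\cD$, with span $\cM_0$, such that:
\begin{itemize}
\item $\cD_0$ contains every $\bar P_l$;
\item Condition \ref{c2} holds with $\cD_0$ in place of $\cD$, at $\theta_0$ and each $\alpha\in\cA_0$;
\item no nonzero element of $B'$ vanishes on $\cM_0$.
\end{itemize}
Each requirement is met by including finitely many vertices. By the last one, $\cM=\cM_0+(B')^\perp$. There is thus a linear projection $\pi_0$ of $\cM$ onto $\cM_0$ that leaves the functionals in $B'$ unchanged.

Forms of degree $T$ on $\cM_0$ are the linear functionals on the finite dimensional space spanned by $\{\mu^T:\mu\in\cM_0\}$. Let $\cN_\theta$ be the subspace annihilated by all the forms $R_j(\cdot;\theta)A$, where $k_j\le T$ and $A$ has degree $T-k_j$. It contains $P^T$ for every $P\in\cD_0\cap\cP_\theta$.

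We claim that the $P^T$ with $P\in\cD_0\cap L_\alpha^\perp$ and $\alpha\in\cA_0$ span $\cN_{\theta_0}$. Let a form $H$ on $\cM_0$ vanish at all these $P$. By Lemma \ref{l1} applied to $\cD_0$, the form $H\circ\pi_0$ vanishes on $L_\alpha^\perp$ for $\alpha\in\cA_0$. By Lemma \ref{l4} it belongs to $\mathcal I$, so it has the representation (\ref{formrep}). The generators in (\ref{formrep}) have exact kernels, and hence are combinations of the $R_j(\cdot;\theta_0)$. Restricting to $\cM_0$ shows that $H$ annihilates $\cN_{\theta_0}$, which proves the claim.

Choose $P_1,\dots,P_e$ of this kind such that the $P_l^T$ form a basis of $\cN_{\theta_0}$. The new population is the one that generates the data distribution
\[
F=(1-\varepsilon)\sum_lp_l\bar P_l^T+\frac\varepsilon e\sum_{l=1}^eP_l^T .
\]

Each type $P$ in this population, with effect $\alpha\in\cA_0$, can be moved into $\cP_\theta$. For $\theta$ near $\theta_0$, the set $\{E_{P'}[g(z;\theta,\alpha)]:P'\in\cD_0\}$ contains a ball of fixed radius $\eta$ around zero. Let $\gamma=E_P[g(z;\theta,\alpha)]$. If $\gamma=0$, put $P(\theta)=P$. Otherwise take $P'\in\cD_0$ with $E_{P'}[g]=-\eta\gamma/|\gamma|$ and put
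\[
P(\theta)=\frac{\eta P+|\gamma|P'}{\eta+|\gamma|}.
\]
Then $P(\theta)\in\cD_0\cap\cP_\theta$, and $P(\theta)\to P$ as $\theta\to\theta_0$.

The forms $R_j(\cdot;\theta)$ on $\cM_0$ are continuous at $\theta_0$. By lower semicontinuity of rank, $\dim\cN_\theta\le e$ near $\theta_0$. The $P_l(\theta)^T$ lie in $\cN_\theta$ and remain linearly independent, so they form a basis of it.

Now let $\theta\in\Theta_T^m$. Equation (\ref{cmr}) says that the measure $\bar E[R_j(P_i;\theta)P_i^{T-k_j}]$ is zero, so $F\in\cN_\theta$. The element
\[
F-(1-\varepsilon)\sum_lp_l\bar P_l(\theta)^T
\]
of $\cN_\theta$ has coordinates in the basis $P_l(\theta)^T$ that tend to $\varepsilon/e$ as $\theta\to\theta_0$. They are therefore positive near $\theta_0$. Thus $F$ is a positive combination of measures $P^T$ with $P\in\cP_\theta$, and the weights sum to one because $F$ has mass one. Hence $\theta\in\Theta_T$. The reverse inclusion is as in part (i) and needs only integrability.
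\end{proof}

\section{Proofs for the Estimator}

\subsection{Proof of Theorem \ref{t4}}
We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Let $f_i(\beta)$ be i.i.d.\ mean zero processes in a finite dimensional parameter, with Lipschitz constants $\zeta_i$. Then
\begin{equation}\label{max}
E\sup_{|\beta-\beta_0|\le\eta}\Big|n^{-1/2}\sum_{i=1}^n\{f_i(\beta)-f_i(\beta_0)\}\Big|\le C\eta\,(E\zeta_i^2)^{1/2},
\end{equation}
where $C$ depends only on the dimensions.

\textbf{Part I: Consistency.} The map $\Sigma\mapsto\phi(\Sigma)$ is Lipschitz in the Frobenius norm, and its values have eigenvalues in $[c,1/c]$. The Lipschitz constant of $\hat\Sigma_{ia}$ is bounded by a constant times an average of $M^2$ over block $a$. The blocks are independent given $P_i$. Hence $q_i$ and its first two derivatives in $\theta$ have envelopes and Lipschitz constants in $(\theta,\vartheta)$ whose second moments are bounded uniformly in $T$. By (\ref{max}), their sample averages differ from their means by $o_P(1)$, uniformly on $\Theta^2$.

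Let $\bar W_i(\vartheta)=E_i[\hat W_{ia}(\vartheta)]$. Independence of the blocks gives
\[
E[q_i(\theta,\vartheta)]=\tfrac12\bar E[R_i(\theta)'\bar W_i(\vartheta)R_i(\theta)]\ge\tfrac c2\bar E|R_i(\theta)|^2,
\]
and the left side is zero at $\theta_0$. The lower bound is continuous, free of $T$, and positive for $\theta\ne\theta_0$. Thus $\hat\theta$ is consistent, and so is $\tilde\theta$ by the same argument. Uniformly on shrinking neighborhoods of $(\theta_0,\theta_0)$, the Hessian is $\Gamma_T+o_P(1)$, where
\[
\Gamma_T=\bar E[D_i'\bar W_i(\theta_0)D_i]\ge c\,\bar E[D_i'D_i].
\]

\textbf{Part II: The score.} Write $U_{ia}$ and $\dot U_{ia}$ for the value and derivative of $U_{ia}(\theta)$ at $\theta_0$. Then
\[
s_i(\vartheta):=\partial_\theta q_i(\theta_0,\vartheta)=\frac16\sum_{a,a',a''\text{ distinct}}\dot U_{ia}'\hat W_{ia'}(\vartheta)U_{ia''}.
\]
This has mean exactly zero for every $\vartheta$ and $T$, because $E_i[U_{ia''}]=0$. Hoeffding's variance bound gives $E_i|U_{ia}|^2\le(k/\ell)E_i[M^2]$. The Lipschitz constant of $\sqrt Ts_i(\cdot)$ therefore has a bounded second moment. By (\ref{max}) and consistency of $\tilde\theta$, we can replace $\tilde\theta$ by $\theta_0$ in the normalized score. Expanding the first order condition gives
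\[
\sqrt{nT}(\hat\theta-\theta_0)=-\Gamma_T^{-1}\,n^{-1/2}\sum_{i=1}^n\sqrt Ts_i(\theta_0)+o_P(1).
\]
For fixed $T$, the central limit theorem gives the result.

\textbf{Part III: Growing $T$.} Conditional on $P_i$ and $z_{it}$, $\bar r_{it}$ is a U-statistic, so $E_i|k\bar r_{it}(\theta_0)-\psi_i(z_{it})|^2=O(1/\ell)$. Hence $\hat\Sigma_{ia}(\theta_0)\to\Sigma_i$ in conditional probability. By boundedness, $\hat W_{ia}(\theta_0)\to\phi(\Sigma_i)$ in mean square. Also $E_i|\dot U_{ia}-D_i|^2=O(1/\ell)$, and by the Hoeffding decomposition
\[
E_i\Big|U_{ia}-\ell^{-1}\sum_{t\in a}\psi_i(z_{it})\Big|^2=O(1/\ell^2).
\]
These bounds are uniform over types. Using independence of the blocks,
\[
\sqrt Ts_i(\theta_0)-(3\ell)^{-1/2}\sum_{a=1}^3\sum_{t\in a}D_i'\phi(\Sigma_i)\psi_i(z_{it})\to0
\]
in mean square. The difference has mean zero, so its normalized sum over $i$ is $o_P(1)$ whatever $n/T$ is. The subtracted term has variance $\Lambda$ and a bounded fourth moment. Since $\Gamma_T\to\Gamma$, Lyapunov's theorem gives the limit.

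\textbf{Part IV: Variance estimation.} Part I covers $\hat\Gamma$. By the Lipschitz bounds,
\[
\frac Tn\sum_{i=1}^n|\partial_\theta q_i(\hat\theta,\tilde\theta)-s_i(\theta_0)|^2=O_P\big(T|\hat\theta-\theta_0|^2+|\tilde\theta-\theta_0|^2\big)=o_P(1).
\]
The variables $T|s_i(\theta_0)|^2$ are uniformly integrable by Parts II and III. The law of large numbers then gives consistency of $\hat\Lambda$. \qed

\subsection{Proof of Theorem \ref{t5}}
\textbf{Part (i).} The set $\bigcup_\alpha\ker A(\alpha)$ is the image of $\cA\times\R^N$ under the polynomial map
\[
(\alpha,u)\mapsto\{\det(AA')I_N-A'\adj(AA')A\}u,\qquad A=A(\alpha).
\]
Its Zariski closure $X$ is therefore irreducible. The closure does not change if $\cA$ is replaced by a ball inside it. The image is then a semialgebraic set of dimension at most $d_\alpha+N-d_g$, so $\dim X$ obeys the same bound. For an irreducible real algebraic set, the Jacobian of generators of its ideal has rank $N-\dim X$ outside a proper algebraic subset (Bochnak, Coste and Roy, 1998, Sections 2.8 and 3.3). This proves (i).

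\textbf{Part (ii).} Write $m_i=m_i(\theta_0)$. The vector $R$ vanishes on $\ker A(\alpha_i)$, which contains $m_i$. Hence $\nabla R(m_i)=C_iA(\alpha_i)$ for a matrix $C_i$. By (\ref{pol}) and the chain rule,
\[
\psi_i(z)=C_ig(z;\theta_0,\alpha_i),\qquad D_i=C_iG_{\theta_i},\qquad\Sigma_i=C_i\Omega_iC_i'.
\]
Let $\bar m(\alpha)$ be the orthogonal projection of $m_i$ onto $\ker A(\alpha)$. Differentiating $A(\alpha)\bar m(\alpha)=0$ and $R(\bar m(\alpha))=0$ at $\alpha_i$ gives $C_iG_{\alpha_i}=0$. By the rank assumption, the columns of $\Omega_i^{1/2}C_i'$ span the orthogonal complement of the columns of $\Omega_i^{-1/2}G_{\alpha_i}$. Equating the two expressions for the projection onto this space gives $C_i'\Sigma_i^+C_i=P_{\alpha_i}$, where $+$ denotes the Moore--Penrose inverse.

The columns of $D_i$ lie in the range of $\Sigma_i$. With $\Xi_i=(\Sigma_i^+)^{1/2}D_i$ we obtain
\[
J_s=\bar E[\Xi_i'\Xi_i],\qquad\Gamma=\bar E[\Xi_i'\Sigma_i\phi(\Sigma_i)\Xi_i],\qquad\Lambda=\bar E[\Xi_i'\{\Sigma_i\phi(\Sigma_i)\}^2\Xi_i].
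\]
Under the eigenvalue bound, $\Sigma_i\phi(\Sigma_i)$ is the identity on the range of $\Sigma_i$, so $\Gamma=\Lambda=J_s$. In general $\Sigma_i$ is bounded, so for small $c$ each eigenvalue $x$ satisfies $x\phi(x)=\min(x/c,1)$. Dominated convergence then gives $\Gamma,\Lambda\to J_s$ as $c\to0$. \qed

\section{Proof of Theorem \ref{t6}}

We drop the index $i$.

\textbf{Part (i).} Let $p$ be the stationary distribution of $Q$. The eigenvalue one is simple, so $\adj(I-Q)=\tau\mathbf 1p'$, where $\tau>0$ is the product of $1-\lambda$ over the other eigenvalues $\lambda$. Treat the entries of $Q$ as free variables and define
\[
F_{xy}(Q)=-Q_{xy}\frac{\partial\det(I-Q)}{\partial Q_{xy}}=Q_{xy}\adj(I-Q)_{yx}.
\]
At a transition matrix with positive entries, $F_{xy}=\tau p_xQ_{xy}=\tau P(x,y)$.

Every monomial of $F_{xy}$ is a monomial of $\det(I-Q)$, and hence a product over disjoint cycles with at most $S$ edges in total. Put $\lambda_k(Q)=\tau^kQ_{12}Q_{23}\cdots Q_{S1}$. Then
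\[
\lambda_k(Q)R(P)=Q_{12}Q_{23}\cdots Q_{S1}\,R(F(Q)).
\]
Each monomial on the right defines a directed multigraph on all the states with at most $(k+1)S$ edges. The graph is connected, and in-degree equals out-degree at every state. It therefore has an Eulerian circuit that starts at $\xi_0$. The monomial is the conditional probability that the chain begins by following a given such circuit. Replacing each monomial by the indicator of that event gives $h$.

\textbf{Part (ii).} We use complex-valued errors whose low order moments cancel, an idea that appears in Stefanski (1989). Let $\omega=\exp\{2\pi\sqrt{-1}/(k+1)\}$. For $j=0,\dots,k$, let $w^{(j)}$, $v^{(j)}$ and $u^{(j)}$ stack the periods $j+1,\dots,j+T-k$ in rows. By the rank condition there is a complex matrix $\Psi$, depending only on the instruments, with $\Psi w^{(j)}=\omega^jI_d$ for all $j$. Then
\[
\hat\Pi_j:=\omega^{-j}\Psi v^{(j)}=\Pi+\omega^{-j}\Psi u^{(j)}.
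\]
By stationarity, the conditional law of $\Psi u^{(j)}$ does not depend on $j$. Hence $E[R(\hat\Pi_j)\mid\Pi,w]=f(\omega^{-j})$ for a single polynomial $f$ of degree at most $k$ with $f(0)=R(\Pi)$. The average of $f$ over the $(k+1)$th roots of unity is $f(0)$. We can therefore take $h=\operatorname{Re}\sum_{j=0}^kR(\hat\Pi_j)/(k+1)$. \qed

\section*{References}
{\footnotesize
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Ananyan, T., and M. Hochster} (2020), ``Small Subalgebras of Polynomial Rings and Stillman's Conjecture,'' \emph{Journal of the American Mathematical Society} 33, 291--309.

\textsc{Angrist, J. D., G. W. Imbens, and A. B. Krueger} (1999), ``Jackknife Instrumental Variables Estimation,'' \emph{Journal of Applied Econometrics} 14, 57--67.

\textsc{Arellano, M., and S. Bonhomme} (2012), ``Identifying Distributional Characteristics in Random Coefficients Panel Data Models,'' \emph{Review of Economic Studies} 79, 987--1020.

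\textsc{Bochnak, J., M. Coste, and M.-F. Roy} (1998), \emph{Real Algebraic Geometry}. Springer.

\textsc{Bonhomme, S.} (2012), ``Functional Differencing,'' \emph{Econometrica} 80, 1337--1385.

\textsc{Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner} (2026), ``Higher-Order Neyman Orthogonality in Moment-Condition Models,'' arXiv:2605.10842.

\textsc{Chamberlain, G.} (1992), ``Efficiency Bounds for Semiparametric Regression,'' \emph{Econometrica} 60, 567--596.

\textsc{Chamberlain, G.} (2010), ``Binary Response Models for Panel Data: Identification and Information,'' \emph{Econometrica} 78, 159--168.

\textsc{Chesher, A., A. M. Rosen, and Y. Zhang} (2026), ``The Projection Solution to the Incidental Parameter Problem,'' arXiv:2607.10043.

\textsc{Dobronyi, C., J. Gu, and K. Kim} (2021), ``Identification of Dynamic Panel Logit Models with Fixed Effects,'' preprint.

\textsc{Fern\'andez-Val, I., and J. Lee} (2013), ``Panel Data Models with Nonadditive Unobserved Heterogeneity: Estimation and Inference,'' \emph{Quantitative Economics} 4, 453--481; arXiv:1206.2966.

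\textsc{Gelfand, I. M., M. M. Kapranov, and A. V. Zelevinsky} (1994), \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser.

\textsc{Graham, B. S., and J. L. Powell} (2012), ``Identification and Estimation of Average Partial Effects in `Irregular' Correlated Random Coefficient Panel Data Models,'' \emph{Econometrica} 80, 2105--2152.

\textsc{Halmos, P. R.} (1946), ``The Theory of Unbiased Estimation,'' \emph{Annals of Mathematical Statistics} 17, 34--43.

\textsc{Hoeffding, W.} (1948), ``A Class of Statistics with Asymptotically Normal Distribution,'' \emph{Annals of Mathematical Statistics} 19, 293--325.

\textsc{Karam, T.} (2023), ``Small Sunflowers and the Structure of Slice Rank Decompositions,'' preprint.

\textsc{Kazhdan, D., and A. Polishchuk} (2021), ``Linear Subspaces of Minimal Codimension in Hypersurfaces,'' preprint.

\textsc{Laage, L.} (2024), ``A Correlated Random Coefficient Panel Model with Time-Varying Endogeneity,'' \emph{Journal of Econometrics} 242; arXiv:2003.09367.

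\textsc{Li, M.} (2026), ``Identification and Estimation in a Time-Varying Endogenous Random Coefficient Panel Data Model,'' arXiv:2110.00982.

\textsc{Neyman, J., and E. L. Scott} (1948), ``Consistent Estimates Based on Partially Consistent Observations,'' \emph{Econometrica} 16, 1--32.

\textsc{Stefanski, L. A.} (1989), ``Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models,'' \emph{Communications in Statistics: Theory and Methods} 18, 4335--4358.

\textsc{Sturma, N., M. Drton, and D. Leung} (2024), ``Testing Many Constraints in Possibly Irregular Models Using Incomplete U-Statistics,'' \emph{Journal of the Royal Statistical Society, Series B} 86.

\textsc{van der Vaart, A. W.} (1998), \emph{Asymptotic Statistics}. Cambridge University Press.

\textsc{Wooldridge, J. M.} (1997), ``Multiplicative Panel Data Models without the Strict Exogeneity Assumption,'' \emph{Econometric Theory} 13, 667--678.
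\par}

\end{document}
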